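# A REMARK ON CIRINÀ'S ESTIMATE OF THE PENALTY PARAMETER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $G$ be a real matrix of full row rank, and $Q$ a symmetric matrix whose form is positive definite on the kernel of $G$. Cirinà gave an explicit number $r^*$ such that $Q+rG^TG$ is positive definite whenever $r>r^*$. We prove his theorem from one identity, which bounds the form below by a sum of squares. The hypotheses and the constant are his, apart from one misplaced exponent that has to be corrected. The identity also gives a global estimate of the type he conjectured, provided that the hypotheses hold uniformly, $Q$ is bounded and the coordinates are suitably chosen. Three examples show the limits of these statements.

## 1. INTRODUCTION

The multiplier method of Hestenes [7] and Powell [10] treats the problem

(P) minimize $f(x)$, subject to $g(x)=0$, where $f:R^n\to R$ and $g:R^n\to R^m$,

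by minimizing in $x$ the augmented Lagrangian

$$(1.1)\qquad L(x,y,r)=f(x)+(y,g(x))+\frac r2\|g(x)\|^2$$

and then updating $y$. For $C^2$ data, the Hessian of $L(\cdot,y,r)$ at a feasible point is

$$(1.2)\qquad Q_r=Q+rG^TG,$$

where $Q$ is the Hessian of $L(\cdot,y,0)$ and $G=dg$. Under the usual second order conditions $Q$ is positive definite on the kernel $N(G)$, and one wants values of $r$ that make $Q_r$ positive definite on $R^n$.

That such values exist goes back to Finsler [6] and Debreu [5]; see Anstreicher and Wright [2] for the semidefinite case. The familiar proof by compactness supplies no value. The exact threshold is the largest eigenvalue of a matrix built from a Schur complement, see [11]. Cirinà [4] gave instead an estimate $r^*$ in terms of row sums and norms, and this is the result considered here.

His proof, the only published one known to us, changes coordinates and then passes to the unit sphere. There it eliminates a square root by an auxiliary inequality, tests the discriminant of the resulting quadratic, and bounds a least eigenvalue by Gershgorin's theorem. The Schur complement criterion gives a shorter route. One must then still estimate the least eigenvalue of the complement, by a norm bound and Gershgorin's theorem, and compare the outcome with $r^*$.

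In section 2 we keep Cirinà's coordinates, which are part of the definition of $r^*$, and simply regroup the terms of the form. Neither the Schur criterion nor Gershgorin's theorem is needed, and there is no normalization or discriminant. The two devices used are classical. One writes a diagonally dominant form in terms of the squares $u_i^2$ and $(u_i\pm u_j)^2$, see Barker and Carlson [3] and Ahmadi and Majumdar [1]. The other absorbs a mixed term into a square, as is customary for augmented Lagrangians, cf. [9]. Our contribution is only to observe that together they give Cirinà's constant at once.

Section 3 applies the identity to the global problem raised in [4], and section 4 contains the examples. The proof in section 2 depends on neither, and uses no result from the references.

## 2. THE LOCAL ESTIMATE OF $r^*$

Vectors carry the Euclidean norm and matrices the induced norm. Let $n\ge m>0$ and assume that

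- (i) $G$ is a real $m\times n$ matrix of rank $m$;
- (ii) $Q$ is a real symmetric $n\times n$ matrix, and $(Qs,s)>0$ for every nonzero $s\in N(G)$.

We first recall the definition of $r^*$. Let $B$ be any invertible $n\times n$ matrix with

$$(2.1)\qquad GB^T=[\,I\mid 0\,].$$

The choice in [4] is $B=[\,G^T\mid e_{j_1},\dots,e_{j_{n-m}}]^{-1}$, where the $e_j$ are the coordinate vectors and $j_1,\dots,j_{n-m}$ index those rows of $G^T$ that depend linearly on earlier rows. The other $m$ rows are independent, so this inverse exists, and it plainly satisfies (2.1). Write

$$BQB^T=(a_{ij})=\begin{bmatrix}P&\Pi^T\\ \Pi&p\end{bmatrix},\qquad P\ \text{of order } m.$$

If $m<n$, the last $n-m$ columns of $B^T$ are a basis of $N(G)$, so $p$ is positive definite by (ii). Put

$$(2.2)\qquad M=2\|p^{-1}\|\,\|\Pi\|^2-2\|\Pi\|+\|p\|\qquad(M=0\text{ if }m=n),$$

$$(2.3)\qquad r_i=-a_{ii}+\sum_{j\le m,\ j\ne i}|a_{ij}|+M,\qquad r^*=\max\{0,r_1,\dots,r_m\}.$$

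**Theorem 2.1 (Local estimate; Cirinà [4]).** *Under (i) and (ii),*

$$r>r^*\ \Longrightarrow\ (Q_rs,s)>0\quad\text{for all } s\in R^n,\ s\neq0.$$

**Remark 2.2.** In the text of [4] available to us, the formula for $M$ has $\|p\|^{-1}$ in place of $\|p^{-1}\|$. This is a misprint. Inequality (2.7) of that paper leads to (2.2) above, and with $\|p\|^{-1}$ the statement would be false (example 4.1).

**Proof of theorem 2.1.** Write $s=B^T\binom uv$ with $u\in R^m$, so that $Gs=u$ by (2.1). Let $\sigma_{ij}$ be the sign of $a_{ij}$. Then

$$(2.4)\qquad (Q_rs,s)=\sum_{i\le m}(r-r_i)u_i^2+\sum_{i<j\le m}|a_{ij}|(u_i+\sigma_{ij}u_j)^2+E,$$

where $E=M\|u\|^2+2(\Pi u,v)+(pv,v)$. Indeed, both sides expand to $r\|u\|^2+(Pu,u)+2(\Pi u,v)+(pv,v)$.

If $m=n$, then $E=0$. Otherwise let $\mu=\|p^{-1}\|^{-1}$, the least eigenvalue of $p$. Since $\|p\|\ge\mu$, (2.2) gives $\mu M\ge\|\Pi\|^2+(\|\Pi\|-\mu)^2\ge\|\Pi\|^2$, and therefore

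$$(2.5)\qquad \mu E\ \ge\ \|\Pi u\|^2+2\mu(\Pi u,v)+\mu^2\|v\|^2=\|\Pi u+\mu v\|^2\ \ge\ 0.$$

So (2.4) is positive when $r>r^*$ and $u\ne0$. When $u=0$, we have $s\in N(G)$ and $(Q_rs,s)=(Qs,s)>0$ by (ii). ∎

## 3. A GLOBAL ESTIMATE

Now let $G=G(x)$ be an $m\times n$ matrix and $Q=Q(x,y)$ a symmetric $n\times n$ matrix, where $(x,y)$ ranges over a nonempty set $X\times Y$. Suppose there are positive constants $k_1,k_2,k_3$ such that, for all $(x,y)$,

(3.1) $\|G^Tu\|\ge k_1\|u\|$ for all $u\in R^m$;

(3.2) $(Qs,s)\ge k_2\|s\|^2$ for all $s\in N(G)$;

(3.3) $\|Q\|\le k_3$.

Under hypotheses of this kind Cirinà conjectured that a supremum of expressions like (2.3) gives a global estimate, with a term $\hat M$, left unspecified, in place of $M$. The existence of some uniform threshold is not the issue; for continuous data on a compact set, for instance, see [8, theorem 3]. The question is whether his formula supplies one.

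With the matrix $B$ of [4], the supremum of (2.3) can be infinite (example 4.3). We therefore use the standard orthogonal splitting

$$(3.4)\qquad B^T=[\,C\mid Z\,],\qquad C=G^T(GG^T)^{-1},$$

where the columns of $Z$ are an orthonormal basis of $N(G)$. This $B$ satisfies (2.1). It is invertible because $Cu+Zv=0$ gives $u=0$ on applying $G$, and then $v=0$.

**Corollary 3.1 (Global estimate).** *Assume (3.1)–(3.3), and compute $r^*(x,y)$ from (2.3) with $B$ as in (3.4). Then*

$$\hat r:=\sup_{x,y}r^*(x,y)\le\frac{mk_3}{k_1^2}+\frac{2k_3^2}{k_1^2k_2}+k_3 .$$

*Moreover, with $K=(1+k_3/k_2)/k_1$, for every $r>\hat r$ one has*

$$(Q_r(x,y)s,s)\ge\Big(\frac{K^2}{r-\hat r}+\frac1{k_2}\Big)^{-1}\|s\|^2\quad\text{for all } s\in R^n,\ (x,y)\in X\times Y.$$

**Proof.** From $C^TC=(GG^T)^{-1}$ and (3.1) we get $\|C\|\le1/k_1$. Hence the entries of $P=C^TQC$ are at most $k_3/k_1^2$ in modulus. If $m<n$, the blocks $\Pi=Z^TQC$ and $p=Z^TQZ$ satisfy

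$$\|\Pi\|\le k_3/k_1,\qquad k_2\le\mu\le\|p\|\le k_3 .$$

Substitution in (2.2) and (2.3) gives the bound on $\hat r$.

For $s=Cu+Zv$ put $z=v+\mu^{-1}\Pi u$, or $z=0$ if $m=n$. Then $\|s\|\le K\|u\|+\|z\|$, while (2.4) and (2.5) give

$$(Q_rs,s)\ge(r-\hat r)\|u\|^2+k_2\|z\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\|s\|^2\le\Big(\frac{K^2}{r-\hat r}+\frac1{k_2}\Big)\Big((r-\hat r)\|u\|^2+k_2\|z\|^2\Big),$$

and the second assertion follows. ∎

## 4. SOME EXAMPLES

In this section $B$ is always the matrix chosen in [4].

**Example 4.1 (The exponent in $M$).** Let

$$G=(1,0,0),\qquad Q=\begin{bmatrix}0&1&0\\1&1/4&0\\0&0&1\end{bmatrix}.$$

Then (i) and (ii) hold, $B=I$, $p=\mathrm{diag}(1/4,1)$ and $\|\Pi\|=1$. With $\|p\|^{-1}$ in the formula for $M$ one would get $r^*=1$, although $(Q_2s,s)=-2$ at $s=(1,-4,0)^T$. Formula (2.2) gives $r^*=7$, and $Q_r$ is in fact positive definite exactly when $r>4$.

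**Example 4.2 (The estimate can be exact).** Let

$$G=(1,0),\qquad Q=\begin{bmatrix}0&1\\1&1\end{bmatrix}.$$

Here $r^*=1$, and (2.4) reads $(Q_rs,s)=(r-1)u^2+(u+v)^2$. Thus the condition $r>r^*$ in theorem 2.1 cannot be weakened to $r\ge r^*$.

**Example 4.3 (The choice of $B$ matters globally).** Let $Q=I$ and $G(x)=(x,1,0)$ for $0<x\le1$. Then $G$ is bounded and (3.1)–(3.3) hold with $k_1=k_2=k_3=1$. With $t=x^{-2}$,

$$B=\begin{bmatrix}1/x&0&0\\-1/x&1&0\\0&0&1\end{bmatrix},\qquad BQB^T=\begin{bmatrix}t&-t&0\\-t&t+1&0\\0&0&1\end{bmatrix}.$$

Hence $r^*=2t^2-2t+1$, which is unbounded as $x\to0$. With the choice (3.4) it stays bounded, by corollary 3.1.
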